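\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assu}{Assumption (U)}

\begin{document}

\title{\textbf{A Short Proof of the Local Rademacher Bound for\\ $\ell_p$-Norm Multiple Kernel Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Kloft and Blanchard on the local Rademacher complexity of $\ell_p$-norm multiple kernel learning. One linear change of the features reduces the local bound to a global one, and the global one follows from a two-point inequality for the hyperbolic cosine. The resulting bound has smaller constants, and $p^*$ in place of $(p^*)^2$. The proof also shows that the leading term does not require the kernels to be uncorrelated. That assumption affects only the remainder of order $1/n$.
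\end{abstract}

\noindent\textbf{Keywords:} multiple kernel learning, local Rademacher complexity, covariance operators, fast rates

\section{Introduction}

Multiple kernel learning (MKL) fits a predictor together with a combination of $M$ base kernels \citep{Lan04}. In $\ell_p$-norm MKL \citep{KBSZ11}, a parameter $p$ controls how sparse the combination is. If $x=(x^{(1)},\dots,x^{(M)})$ lists the feature vectors of an input under the $M$ kernels, the hypothesis class is
\[
H_p=\big\{f_w:x\mapsto\inner{w,x}\ \big|\ \norm{w}_{2,p}\le D\big\},
\qquad
\norm{w}_{2,p}=\big\Vert\big(\norm{w^{(m)}}\big)_{m=1}^M\big\Vert_p .
\]

The global Rademacher complexity of this class, studied by \citet{CMR10}, gives rates of order $n^{-1/2}$. \citet{KB11,KB12} obtained faster rates by bounding its \emph{local} complexity through the spectra of the individual kernels. Their main theorem concerns $1\le p\le2$. Its proof cuts each spectrum at a free index, estimates the tails by the Khintchine--Kahane and Rosenthal inequalities, and then optimizes the $M$ indices. \citet{You18} carried this truncation scheme over to multi-task learning. \citet{Suz11a,Suz11b} derived minimax rates by another route, using entropy numbers, peeling and Talagrand's inequality, under incoherence and sup-norm conditions. Rates for correlated kernels are also studied by \citet{LZ15}.

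In this paper we leave the individual spectra uncut and instead shrink the whole feature vector at a single scale $\tau$. In every direction, the shrunken vector has second moment at most $\tau$, and at most that of $x$. Summing over the eigenvectors of the $m$th kernel gives at once the quantity $\sum_j\min(\tau,\lambda_j^{(m)})$ that appears in the theorem.

The two tools are known. The shrinkage is a form of the ellipsoid argument of \citet{Men02} for one kernel, and the same operator defines the effective dimension in ridge regression \citep{Zha05}. The use of the hyperbolic cosine for sums of random vectors is due to \citet{PS86} and \citet{Pin94}. From Kloft and Blanchard we keep the idea of splitting $f_w$ into its mean, a part controlled by the variance, and a part controlled by the block norm.

\paragraph{Outline of the contributions.}
\begin{itemize}
\item The main theorem of \citet{KB11} is proved in a stronger form (Theorem~\ref{thm:main}). The complete argument is in Sections~\ref{sec:global} and~\ref{sec:local}. It relies only on the spectral theorem and the inequalities of H\"older, Jensen and Minkowski.
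\item The same argument addresses their question of whether the kernels must be uncorrelated. The assumption can be dropped if $B$, the constant in the remainder term, bounds the sum of the kernels. An example shows that it cannot be dropped if $B$ only bounds each kernel.
\end{itemize}

\paragraph{Notation.}
We regard $x$ as a random element of a product $\cH=\cH_1\times\dots\times\cH_M$ of separable real Hilbert spaces, with $\E\norm{x}^2<\infty$. Each $\cH_m$ is viewed as a subspace of $\cH$, and $\norm{\cdot}$ is the Hilbert norm. Let $J=\E\,x\otimes x$ and $J_m=\E\,x^{(m)}\otimes x^{(m)}$, so that $Pf_w^2:=\E f_w(x)^2=\inner{w,Jw}$. The eigenvalues of $J$ are $\lambda_j$. Those of $J_m$ are $\lambda_j^{(m)}$, with eigenvectors $u_j^{(m)}$ forming an orthonormal basis of $\cH_m$. The symbol $\preceq$ denotes the order of quadratic forms, and $p^*$ is the exponent conjugate to $p$. The numbers $B,D,r$ are positive.

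Let $x_1,\dots,x_n$ be independent copies of $x$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For a function $z$ of $x$, with values $z_i$ on the sample, write
\[
S(z)=\frac1n\sum_{i=1}^n\sigma_iz_i .
\]
Since the signs are orthonormal,
\begin{equation}\label{eq:second}
\E\norm{S(z)}\le\big(\E\norm{S(z)}^2\big)^{1/2}=\big(\E\norm{z}^2/n\big)^{1/2}.
\end{equation}
Cauchy--Schwarz in each block, followed by H\"older's inequality, gives $|\inner{w,v}|\le\norm{w}_{2,p}\norm{v}_{2,p^*}$.

\section{A Global Rademacher Bound}\label{sec:global}

We begin with an analogue of \eqref{eq:second} for block norms. It rests on the following inequality.

\begin{lemma}[Two-point inequality]\label{lem:cosh}
For any vectors $u,v$ in a Hilbert space,
\[
\tfrac12\big(\cosh\norm{u+v}+\cosh\norm{u-v}\big)\le\cosh\norm{u}\,\cosh\norm{v}.
\]
\end{lemma}

\begin{proof}
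The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is convex on $[0,\infty)$. The left side is its average at the two points $\norm u^2+\norm v^2\pm2\inner{u,v}$. By the addition formula for $\cosh$, the right side is its average at the two points $\norm u^2+\norm v^2\pm2\norm u\norm v$. The second pair has the same midpoint as the first and is at least as far apart.
\end{proof}

\begin{proposition}[Global bound]\label{prop:global}
Let $z$ take values in $\cH$. Suppose that, for every $m$, $\norm{z^{(m)}}\le2\sqrt B$ almost surely and $\E\norm{z^{(m)}}^2\le a_m$. Then, with $a=(a_m)_{m=1}^M$ and $2\le q<\infty$,
\[
\E\norm{S(z)}_{2,q}\le\sqrt{\frac{2q\norm{a}_{q/2}}{n}}+\frac{\sqrt{2B}\,M^{1/q}q}{n}.
\]
\end{proposition}

\begin{proof}
Put $L_m=\sqrt B+\sqrt{na_m/q}$ and $W_m=\norm{\sum_i\sigma_iz_i^{(m)}}/L_m$. Average over the signs one at a time with Lemma~\ref{lem:cosh}. Then use independence and the inequality $\cosh s\le1+s^2$, valid for $0\le s\le2$:
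\[
\E\cosh W_m\le\E\prod_{i=1}^n\cosh\frac{\norm{z_i^{(m)}}}{L_m}\le\Big(1+\frac{a_m}{L_m^2}\Big)^n\le e^q .
\]
From $s\le e^{s-1}$ we get $(W_m/q)^q\le e^{W_m-q}\le2e^{-q}\cosh W_m$, so $\E W_m^q\le2q^q$. By the inequalities of Jensen and Minkowski,
\[
\E\norm{S(z)}_{2,q}\le\frac1n\Big(\sum_{m=1}^ML_m^q\,\E W_m^q\Big)^{1/q}
\le\frac{\sqrt2\,q}{n}\Big(\sqrt B\,M^{1/q}+\sqrt{n\norm{a}_{q/2}/q}\Big).\qedhere
\]
\end{proof}

\section{The Local Rademacher Bound}\label{sec:local}

The object of study is
\[
R_r(H_p)=\E\sup\big\{\inner{w,S(x)}\ \big|\ \norm{w}_{2,p}\le D,\ Pf_w^2\le r\big\}.
\]
For $p\le2$, \citet{KB11} work under the following hypothesis.

\begin{assu}
Whenever $m\ne m'$, $u\in\cH_m$ and $u'\in\cH_{m'}$, the covariance of $\inner{u,x^{(m)}}$ and $\inner{u',x^{(m')}}$ is zero.
\end{assu}

\begin{theorem}[Local bound, $1\le p\le2$]\label{thm:main}
Suppose that one of the following holds:
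\begin{itemize}
\item[(i)] $\norm{x^{(m)}}^2\le B$ almost surely for every $m$, and Assumption (U) is satisfied;
\item[(ii)] $\norm{x}^2\le B$ almost surely.
\end{itemize}
Then, for all $1\le p\le t\le2$,
\[
R_r(H_p)\le
\sqrt{\frac{12}{n}\bigg\Vert\bigg(\sum_{j}\min\Big(rM^{1-\frac2{t^*}},\,t^*D^2\lambda_j^{(m)}\Big)\bigg)_{m=1}^M\bigg\Vert_{\frac{t^*}2}}
+\frac{\sqrt{2B}\,DM^{\frac1{t^*}}t^*}{n}.
\]
\end{theorem}

\begin{theorem}[Local bound, $p\ge2$]\label{thm:large}
For $2\le p\le\infty$, with no assumption of boundedness or on the correlations,
\[
R_r(H_p)\le\sqrt{\frac2n\sum_j\min\big(r,\,D^2M^{\frac2{p^*}-1}\lambda_j\big)} .
\]
\end{theorem}

\paragraph{Remark 1.}
The main theorem of \citet{KB11} states that, under (i),
\begin{equation}\label{eq:KB}
R_r(H_p)\le
\sqrt{\frac{16}{n}\bigg\Vert\bigg(\sum_{j}\min\Big(rM^{1-\frac2{t^*}},\,ce\,{t^*}^2D^2\lambda_j^{(m)}\Big)\bigg)_{m=1}^M\bigg\Vert_{\frac{t^*}2}}
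+\frac{\sqrt{eB}\,DM^{\frac1{t^*}}t^*}{n},
\end{equation}
where $c\ge1$ (their proof ends with $c=1$). Theorem~\ref{thm:main} implies \eqref{eq:KB} term by term, because $12\le16$, $t^*\le ce\,{t^*}^2$ and $2\le e$. Theorem~\ref{thm:large} is their companion result, unchanged.

\paragraph{Remark 2.}
For $p=1$ and $M\ge8$, the choice $t^*=\log M$ gives
\[
R_r(H_1)\le\sqrt{\frac{12}n\max_m\sum_j\min\big(rM,\,e^2D^2(\log M)\lambda_j^{(m)}\big)}+\frac{e\sqrt{2B}\,D\log M}{n}.
\]
The corresponding consequence of \eqref{eq:KB} has $(\log M)^2$ under the root.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound is infinite for $t=1$, so let $q=t^*\in[2,\infty)$. Define
\[
\tau=\frac{rM^{1-2/q}}{qD^2},\qquad
a_m=\sum_j\min\big(\tau,\lambda_j^{(m)}\big),\qquad
A=qD^2\norm{a}_{q/2}.
\]
Then $A$ is the $\ell_{q/2}$-norm in the statement. H\"older's inequality $\norm a_1\le M^{1-2/q}\norm a_{q/2}$ becomes
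\begin{equation}\label{eq:l1}
(r/\tau)\norm a_1\le A .
\end{equation}

\medskip\noindent\textsc{Step 1: Shrinking the features.}\quad
Let $\mu=\E x$, let $C=J-\mu\otimes\mu$ be the covariance of $x$, and put
\[
T=(I+C/\tau)^{1/2},\qquad z=T^{-1}(x-\mu).
\]
Then $\E\,z\otimes z=\tau C(\tau I+C)^{-1}$. Since $\tau s/(\tau+s)\le\min(\tau,s)$ for $s\ge0$, this operator is both $\preceq\tau I$ and $\preceq C\preceq J$. Therefore
\begin{equation}\label{eq:key}
\E\norm{z^{(m)}}^2=\sum_j\E\inner{u_j^{(m)},z}^2\le\sum_j\min\big(\tau,\lambda_j^{(m)}\big)=a_m .
\end{equation}
The operator $T^{-1}$ is a contraction. Under (U), $C$ is block diagonal, so $T^{-1}$ acts as a contraction on each block separately. Hence either of (i) and (ii) gives $\norm{z^{(m)}}\le2\sqrt B$, and Proposition~\ref{prop:global} applies to $z$.

\medskip\noindent\textsc{Step 2: Using the two constraints.}\quad
Let $\norm w_{2,p}\le D$ and $Pf_w^2\le r$. Then $\norm w_{2,t}\le D$ and $\inner{w,\mu}^2+\inner{w,Cw}\le r$. From $x=\mu+Tz$ we have
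\begin{equation}\label{eq:split}
\inner{w,S(x)}=\inner{w,\mu}\,S(1)+\inner{(T-I)w,S(z)}+\inner{w,S(z)} .
\end{equation}
Since $(\sqrt{1+s}-1)^2\le s$ for $s\ge0$,
\[
\norm{(T-I)w}^2\le\inner{w,Cw}/\tau\le r/\tau .
\]
Moreover, $\inner{w,\mu}^2\le A$. Indeed, if some $\lambda_j^{(m)}\ge\tau$, then $\norm a_1\ge\tau$, and \eqref{eq:l1} gives $\inner{w,\mu}^2\le r\le A$. Otherwise $a_m=\E\norm{x^{(m)}}^2\ge\norm{\mu^{(m)}}^2$ for all $m$, and $\inner{w,\mu}^2\le D^2\norm\mu_{2,q}^2\le A$.

Now take the supremum over $w$ and the expectation in \eqref{eq:split}. By \eqref{eq:second}, \eqref{eq:key}, \eqref{eq:l1} and Proposition~\ref{prop:global},
\begin{align*}
R_r(H_p)&\le\sqrt A\;\E|S(1)|+\sqrt{r/\tau}\;\E\norm{S(z)}+D\,\E\norm{S(z)}_{2,q}\\
&\le\sqrt{\frac An}+\sqrt{\frac An}+\sqrt{\frac{2A}n}+\frac{\sqrt{2B}\,DM^{1/q}q}{n}.
\end{align*}
As $(2+\sqrt2)^2<12$, the theorem follows.
\end{proof}

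\begin{proof}[Proof of Theorem~\ref{thm:large}]
Here Mendelson's argument for one kernel suffices. Let $\Delta^2=D^2M^{2/p^*-1}$, $\tau=r/\Delta^2$, $T=(I+J/\tau)^{1/2}$ and $z=T^{-1}x$. If $\norm w_{2,p}\le D$ and $Pf_w^2\le r$, then $\norm w\le\Delta$ by H\"older's inequality, so $\norm{Tw}^2\le\Delta^2+r/\tau=2\Delta^2$. Thus $\inner{w,S(x)}=\inner{Tw,S(z)}\le\sqrt2\,\Delta\norm{S(z)}$. Apply \eqref{eq:second}, with $\E\norm z^2=\sum_j\tau\lambda_j/(\tau+\lambda_j)\le\sum_j\min(\tau,\lambda_j)$.
\end{proof}

\section{Fast Rates}

Localized excess risk bounds are governed by the fixed point of $r\mapsto KR_r(H_p)$, where the constant $K$ depends on the learning problem \citep{BBM05}. We record what Theorem~\ref{thm:main} gives for this fixed point.

\begin{corollary}[Fixed point]\label{cor:fixed}
In the setting of Theorem~\ref{thm:main}, let $q=t^*<\infty$. Suppose that $\lambda_j^{(m)}\le dj^{-\alpha}$ for all $j,m$, with $\alpha>1$. If $r\le KR_r(H_p)$, then
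\[
r\le\max\bigg\{\Big(\frac{48K^2\alpha}{\alpha-1}\Big)^{\frac\alpha{1+\alpha}}(qdD^2)^{\frac1{1+\alpha}}\,
M^{\frac{\alpha-1+2/q}{1+\alpha}}\,n^{-\frac\alpha{1+\alpha}},\ \ \frac{2K\sqrt{2B}\,DM^{1/q}q}{n}\bigg\}.
\]
\end{corollary}

\begin{proof}
For $u,v>0$ we have $\sum_{j\ge1}\min(u,vj^{-\alpha})\le\int_0^\infty\min(u,vs^{-\alpha})\,ds=\frac\alpha{\alpha-1}u^{1-1/\alpha}v^{1/\alpha}$. Hence
\[
A\le\frac{\alpha}{\alpha-1}\,(rM)^{1-1/\alpha}\big(qdD^2M^{2/q}\big)^{1/\alpha}.
\]
If $r$ exceeds the second entry of the maximum, Theorem~\ref{thm:main} gives $r^2\le48K^2A/n$. Solving for $r$ gives the first entry.
\end{proof}

The exponents of $n$, $M$ and $D$ are those of \citet[Section~5]{KB11}.

\section{Discussion}

\subsection{Comparison with the Original Proof}

The proof of \eqref{eq:KB} has a spectral part and a probabilistic part. The spectral part introduces $M$ truncation indices and compares centered with uncentered eigenvalues by the Lidskii--Mirsky--Wielandt theorem. It then merges heads and tails by a reverse triangle inequality and minimizes over the indices. Here the truncated spectra come directly from \eqref{eq:key}. That line needs no comparison of eigenvalues, because a trace can be computed in any orthonormal basis.

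The probabilistic part combines the Khintchine--Kahane inequality, Rosenthal's inequality with its optimal constant, Young's inequality, and an estimate of Poisson moments by Stirling's formula. Proposition~\ref{prop:global} replaces all four. The original argument pays a factor $\sqrt{t^*}$ for the signs and another for the sample. We treat both in one exponential moment and pay the factor once.

\subsection{The Role of Assumption (U)}

\citet[Section~6.2]{KB11} ask whether (U) is necessary. We used it only for the almost sure bound on $\norm{z^{(m)}}$. If each kernel is bounded by $B$, then (ii) holds with $MB$ in place of $B$. So for arbitrarily correlated kernels the leading terms in Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed} are unchanged, and the terms of order $1/n$ are multiplied by $\sqrt M$. We do not claim that this factor is optimal, but some loss is unavoidable.

\begin{proposition}
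Without (U), the condition $\max_m\norm{x^{(m)}}^2\le B$ does not imply \eqref{eq:KB}, even up to absolute constants.
\end{proposition}

\begin{proof}
Let $n$ be large and $M=n^4$. Choose a set $\cX\subset\{-1,1\}^M$ of $nM$ points such that $|\inner{\xi,\eta}|/M\le n^{-7/4}$ for distinct $\xi,\eta\in\cX$. Random points will do, since by Hoeffding's inequality each of the at most $n^{10}$ pairs fails with probability at most $2e^{-\sqrt n/2}$. Let the input $X$ be uniform on $\cX$. Partition $\cX$ into sets $G_1,\dots,G_M$ of size $n$, and define
\[
g_\xi(\eta)=\frac{\inner{\xi,\eta}}M-\mathbf 1\{\eta=\xi\},\qquad
x^{(m)}=\Big(X^{(m)},\,\big(\sqrt n\,g_\xi(X)\big)_{\xi\in G_m}\Big)\in\mathbb R^{1+n},
\]
where $X^{(m)}$ is the $m$th coordinate of $X$. Since $|g_\xi|\le n^{-7/4}$, we have $\norm{x^{(m)}}^2\le1+n^{-3/2}$, so we may take $B=2$. The largest eigenvalue of $J_m$ is at least $1$, so the others sum to at most $n^{-3/2}$.

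Take $p=1$, $D=3\sqrt n$, $r=1/M$ and $t^*=\log M$. The norm in \eqref{eq:KB} is at most $rM+ce^3{t^*}^2D^2n^{-3/2}=O(1)$. The right side of \eqref{eq:KB} is therefore $O(n^{-1/2}\log n)$.

With probability at least $1-n^{-3}$, the sample points $X_1,\dots,X_n$ are distinct. On this event put $v=\sum_i\sigma_iX_i$, and consider
\[
f(\eta)=\sum_i\sigma_i\mathbf 1\{\eta=X_i\}=\frac{\inner{v,\eta}}M-\sum_i\sigma_ig_{X_i}(\eta).
\]
We have $\norm v_2^2\le M(n+n^{1/4})\le2nM$. The second expression for $f$ thus represents it as $f_w$ with
\[
\norm w_{2,1}\le\frac{\norm v_1}M+\frac n{\sqrt n}\le\sqrt{2n}+\sqrt n\le D .
\]
The first expression gives $Pf^2=r$ and $\frac1n\sum_i\sigma_if(X_i)=1$. The supremum defining $R_r$ is never negative, so $R_r(H_1)\ge1-n^{-3}$.
\end{proof}

\section{Conclusion}

The local Rademacher bound for $\ell_p$-norm MKL follows from a global bound for the shrunken features $(I+C/\tau)^{-1/2}(x-\mu)$. This gives an elementary proof with better constants. It also shows that the leading term of the bound holds however the kernels are correlated.

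\end{document}
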